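# Winnow versus every linear algorithm: optimal features and mistake bounds for sparse targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kivinen, Warmuth and Auer showed that additive algorithms cannot match Winnow when only $k$ of $N$ variables are relevant. We prove lower bounds for *every* on-line algorithm that predicts with linear classifiers, whatever its update rule, running time and choice of features. Suppose the target is a Boolean function $f$ of $k$ unknown variables, and let $\gamma$ be the best margin that a polynomial of fixed degree $d$ attains for $f$. If $k$ and $1/\gamma$ are at most a small power of $N$, the best mistake bound attainable with any $N^{d+1-\delta}$ features is $(\log N)/\gamma$, up to a factor $O(k)$. Hence monomials are nearly optimal features. We also obtain a dichotomy. If any linear algorithm with polynomially many features learns a family of such targets with $\mathrm{poly}(k)N^{1-\delta}$ mistakes, then Winnow on monomials of constant degree learns it with $\mathrm{poly}(k)\log N$ mistakes. For decision lists of length $k\ge\mathrm{polylog}\,N$, every such algorithm can be forced to make $kN/\mathrm{polylog}\,N$ mistakes. This is nearly tight, although $O(k\log N)$ mistakes suffice with unrestricted hypotheses.

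*Keywords:* Linear threshold functions; Winnow; Feature maps; Decision lists; Sign-rank; Mistake bounds

## 1. Introduction

This paper asks how well one can predict with linear classifiers when the target depends on only $k$ out of $N$ Boolean variables. In each trial the learner announces a hypothesis, and a teacher replies with an instance and its label. We count the trials in which the hypothesis is wrong. The learner may first replace the variables by $D$ real-valued *features* of its own design. We call it a *linear algorithm* if all its hypotheses are linear classifiers over these features.

Littlestone's Winnow [15] is a linear algorithm that learns $k$-literal disjunctions with $O(k\log N)$ mistakes. Kivinen, Warmuth and Auer [13] proved that the Perceptron algorithm can be forced to make $\Omega(kN)$ mistakes on this problem, and that every additive algorithm can be forced to make $\Omega(N)$. They also noted that Winnow is well suited to large sets of nonlinear features. Their work leaves open how far its advantage extends. For which targets can *some* update rule, over *some* features, achieve a logarithmic dependence on $N$?

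Winnow achieves it when the target has a large margin. It is not obvious that a margin is necessary. Algorithms based on linear programming [17] pay linearly for the dimension but only logarithmically for a small margin. One could hope for an algorithm that pays logarithmically for both, or for features that serve much better than the customary monomials. We show that neither exists.

Let the target be a function $f$ applied to $k$ unknown variables. Let $\gamma_d(f)$ be the largest margin with which a degree-$d$ polynomial bounded by 1 represents the sign of $f$. Fix $d\ge1$ and $0<\delta<1$, and let $M^*$ be the least mistake bound of any linear algorithm over any $N^{d+1-\delta}$ features. When $k$ and $1/\gamma_d(f)$ are at most a small power of $N$, we prove

$$\Omega\!\left(\frac{\log N}{\gamma_d(f)}\right)\le M^*\le O\!\left(\frac{k\log N}{\gamma_d(f)}\right).\tag{1}$$

The upper bound uses only the $O(N^d)$ monomials of degree at most $d$. Additional features are therefore of little use until there are almost enough of them to list the monomials of the next degree. In particular, no set of $N^{2-\delta}$ features is much better than the original variables.

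A second lower bound is less precise in the degree, but it reaches almost $N$ mistakes. It shows that the contrast between linear and logarithmic bounds found in [13] is a general law. For any family of targets of the above form, either Winnow on monomials of constant degree makes $\mathrm{poly}(k)\log N$ mistakes, or no linear algorithm over polynomially many features achieves $\mathrm{poly}(k)N^{1-\delta}$ for any $\delta>0$.

Decision lists fall on the hard side. Learning them efficiently with $\mathrm{poly}(k,\log N)$ mistakes is a problem posed by Blum (see [4, 14]), and the algorithms of [14, 22] approach it by running Winnow on expanded features. We show that with polynomially many features the optimal bound for linear algorithms is $kN$ up to polylogarithmic factors, once $k$ exceeds a power of $\log N$. For $\log N\le k\le N^{o(1)}$, reducing the mistakes to $\mathrm{poly}(k)$ takes $N^{\tilde\Theta(\sqrt k)}$ features.

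Earlier lower bounds are of three kinds. The first restricts the update rule to be additive, possibly with a kernel [7, 13, 25], or rotation invariant [10, 19]. Such bounds do not apply to Winnow. The second shows that the targets have small margins [3, 22, 24], which does not by itself constrain algorithms that need no margin. The third shows that the targets cannot be represented at all in low dimension [9, 21]. This says nothing about decision lists, which are linear classifiers already. For a given hypothesis class, Hanneke, Livni and Moran [12] characterize mistake bounds by combinatorial parameters, whereas we must handle all feature maps at once. An optimality theorem for polynomials in a different model, that of correlational statistical queries, appears in [11].

Our adversary is a form of Angluin's approximate fingerprint argument [1]. It reduces the problem to a dimension lower bound for a gapped majority of copies of $f$. The closest earlier result is that of Bouland et al. [5], who showed that a gapped majority turns approximate degree into threshold degree and obtained a sign-rank bound for a particular inner function. We need every inner function, near-unanimous majorities and the exact exponent of $N$. We use Forster's normalization [9] and Sherstov's pattern matrices [23], tools first combined by Sherstov and by Razborov and Sherstov (see [21]). Our averaging and interpolation steps have counterparts in [21] and in recent work of Bun and Juvekar [6].

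Section 2 gives the model and the upper bounds, and Section 3 proves the two lower bounds. Section 4 compares Winnow with all other linear algorithms. Section 5 treats decision lists and sparse linear classifiers. Section 6 discusses the scope of the results.

## 2. The prediction model and algorithms

### 2.1. The basic setting

We use the model of [13], with labels $\pm1$ and with features. We write $[n]=\{1,\dots,n\}$, take $\log$ to base 2, and put $1/0=\infty$.

A *feature map* of dimension $D\ge1$ is any function $\Phi:\{0,1\}^N\to\mathbb R^D$. A weight vector $w$ and a threshold $\theta$ define the hypothesis that equals $+1$ if $w\cdot\Phi(x)\ge\theta$ and $-1$ otherwise. Let $H_\Phi$ be the set of these hypotheses.

A *linear algorithm over $\Phi$* chooses in trial $t$ a hypothesis $h_t\in H_\Phi$, as an arbitrary function of the earlier trials. The teacher then presents $x_t\in\{0,1\}^N$ and $y_t\in\{-1,1\}$. A *mistake* occurs if $h_t(x_t)\ne y_t$. The *mistake bound* of the algorithm on a class $C$ is the supremum of its number of mistakes over all trial sequences consistent with a member of $C$. Both the feature map and the algorithm may depend on $C$.

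For $f:\{0,1\}^k\to\{-1,1\}$ and $N>k$, let $C_N(f)$ consist of the functions $x\mapsto f(x_{i_1},\dots,x_{i_k})$ with distinct indices in $[N]$. If $f$ is not constant, the mistake bound $M$ of any algorithm on $C_N(f)$ satisfies

$$M\ge\lfloor\log(N-k+1)\rfloor\ge1.\tag{2}$$

Indeed, the teacher can fix $k-1$ arguments so that $f$ becomes a literal in the remaining one. It then forces mistakes by repeatedly halving the $N-k+1$ candidates for that argument.

### 2.2. Margins, averaging and Winnow

**Definition 1.** The *degree-$d$ margin* $\gamma_d(f)$ is the largest $\gamma\ge0$ for which some real polynomial $P$ of degree at most $d$ satisfies $\gamma\le f(z)P(z)\le1$ for all $z\in\{0,1\}^k$.

Let $E_d(f)$ be the least error with which a polynomial of degree at most $d$ approximates $f$ uniformly on $\{0,1\}^k$. Then

$$\tfrac12\,(1-E_d(f))\le\gamma_d(f)\le1-E_d(f).\tag{3}$$

For the left inequality, divide a best approximation by 2. For the right one, use $P$ as an approximation.

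Let $\Phi_d$ list the multilinear monomials of degree at most $d$ in the variables $2x_i-1$. Its dimension is at most $(N+1)^d$.

We use the following standard form of Winnow [16; 18, Chapter 8]. It has $D'$ inputs with values $\pm1$, equal positive initial weights, and threshold 0. After a mistake it multiplies each weight by $e^{\lambda y\phi}$, where $\phi$ is the corresponding input and $y$ is the label. Suppose that some fixed convex combination of the inputs, multiplied by the label, is always at least $\lambda>0$. Then Winnow makes at most $2\lambda^{-2}\ln D'$ mistakes. *Winnow over $\Phi_d$* takes the monomials and their negatives as inputs.

Both parts of the next result use standard arguments.

**Proposition 2.** *Let $C$ be a union of classes $C_N(f)$, where each $f$ has $k$ variables and $\gamma_d(f)\ge\gamma>0$.*

*(a) Some linear algorithm over $\Phi_d$ has mistake bound at most $(2/\gamma)\ln|C|$ on $C$. For a single $f$ this is at most $(2k/\gamma)\ln N$.*

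*(b) Winnow over $\Phi_d$, with $\lambda=\gamma(k+1)^{-d/2}$, has mistake bound at most $2(k+1)^d\gamma^{-2}\ln(2(N+1)^d)$ on $C$.*

**Proof.** For each $c\in C$, choose a polynomial $P_c$ of degree at most $d$ in its $k$ variables with $\gamma\le cP_c\le1$.

(a) Predict with the sign of the average of $P_c$ over the concepts that are still consistent. If a mistake eliminates a fraction $a$ of them, then $(1-a)\gamma-a\le0$, so $a\ge\gamma/2$. The target is never eliminated, which gives the bound.

(b) In the basis $\Phi_d$, the polynomial $P_c$ has at most $(k+1)^d$ nonzero coefficients. Their squares sum to at most 1 by Parseval's identity. Their absolute values therefore sum to at most $(k+1)^{d/2}$, and normalizing gives the required convex combination. □

### 2.3. Two tools

The first tool is Forster's theorem [9, Theorem 4.1]. Let $v_1,\dots,v_J\in\mathbb R^K$, where $J\ge K$ and any $K$ of the vectors are linearly independent. Then there is an invertible matrix $Q$ such that the unit vectors $\tilde v_i=Qv_i/\|Qv_i\|$ satisfy $J^{-1}\sum_i(u\cdot\tilde v_i)^2=1/K$ for every unit vector $u$.

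The second is hypercontractivity [20, Theorem 10.21]. Give a finite power of $\mathbb Z_q$ the uniform probability measure. If a real function $g$ on it is a sum of functions that each depend on at most $j$ coordinates, then for $p>2$,

$$\|g\|_p\le(pq)^{j/2}\|g\|_2.\tag{4}$$

## 3. Lower bounds for linear algorithms

It is not enough for the features to represent each target. A learner that contradicts an overwhelming majority of the possible targets can be made to err while learning almost nothing. So the features must also represent such majorities.

**Definition 3.** Let $0<\varepsilon<1/2$. A hypothesis $h$ is an *$\varepsilon$-consensus* of a nonempty family of concepts $(c_i)_{i\in V}$ if $h(x)=y$ whenever at most $\varepsilon|V|$ indices $i\in V$ have $c_i(x)\ne y$.

**Lemma 4.** *Suppose a linear algorithm over $\Phi$ has mistake bound $M<\infty$ on a class containing $c_1,\dots,c_m$.*

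*(a) If $(M+1)\varepsilon<1$, then $H_\Phi$ contains an $\varepsilon$-consensus of $(c_i)_{i\in[m]}$.*

*(b) In any case, $H_\Phi$ contains an $\varepsilon$-consensus of $(c_i)_{i\in V}$ for some $V\subseteq[m]$ with $|V|\ge(1-\varepsilon)^Mm$.*

**Proof.** If (a) fails, the teacher can answer every hypothesis with a mistake that contradicts at most $\varepsilon m$ of the concepts. After $M+1$ such trials some concept is still consistent, a contradiction.

If (b) fails, the teacher does the same with respect to the set $V$ of indices that are still consistent. After $t\le M$ trials we have $|V|\ge(1-\varepsilon)^tm$, so the teacher can continue. After $M+1$ trials $V$ is still nonempty. □

A small margin gives two distributions that low-degree polynomials cannot tell apart, although $f$ nearly always can.

**Lemma 5.** *If $\gamma_d(f)<1/2$, there are distributions $\mu_1,\mu_{-1}$ on $\{0,1\}^k$ that give equal expectations to every polynomial of degree at most $d$ and satisfy $\mu_y(f\ne y)\le2\gamma_d(f)$ for $y=\pm1$.*

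**Proof.** By (3), $E_d(f)>0$. Linear programming duality gives a function $\psi$, orthogonal to all polynomials of degree at most $d$, with $\sum_z|\psi(z)|=1$ and $\sum_z\psi(z)f(z)=E_d(f)$. Since $\psi$ is orthogonal to constants, $\mu_y=2\max\{y\psi,0\}$ is a distribution, and $\mu_1-\mu_{-1}=2\psi$. The mass of $|\psi|$ on the points where $\psi f<0$ is $(1-E_d(f))/2\le\gamma_d(f)$. □

We next construct many families of concepts, all of which the same features must serve. The construction is a pattern matrix [23] over $\mathbb Z_q$.

**Definition 6.** Let $m,n\ge1$ and $q\ge2$ be integers with $kmnq\le N$, and let $I=[m]\times[k]$. Name $kmnq$ of the input variables $X_{a,l,e}$, where $a\in I$, $l\in[n]$ and $e\in\mathbb Z_q$.

A *table* is an array $\xi\in\mathbb Z_q^{I\times[n]}$. It defines the instance $x(\xi)$ in which $X_{a,l,e}=1$ exactly when $\xi_{a,l}=e$, and all unnamed variables are 0.

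A *selector* is a pair $\rho=(\sigma,b)\in[n]^I\times\mathbb Z_q^I$. It defines concepts $c_{\rho,1},\dots,c_{\rho,m}\in C_N(f)$, where $c_{\rho,i}$ applies $f$ to the variables $X_{a,\sigma_a,b_a}$ for $a=(i,1),\dots,(i,k)$.

Write $\xi_\sigma=(\xi_{a,\sigma_a})_{a\in I}$ and $z=z(\rho,\xi)=\xi_\sigma-b$. Split $z$ into *blocks* $z_1,\dots,z_m\in\mathbb Z_q^k$. For $\zeta\in\mathbb Z_q^k$, let $\tilde f(\zeta)$ be the value of $f$ on the indicator vector of the zero coordinates of $\zeta$. Then

$$c_{\rho,i}(x(\xi))=\tilde f(z_i).\tag{5}$$

A plain $\mathbf E$ denotes expectation over independent uniform $\rho$ and $\xi$. For $\alpha\in\mathbb Z_q^I$, let $\chi_\alpha(z)=\exp(2\pi\sqrt{-1}\,\alpha\cdot z/q)$, and let $|\alpha|$ be the number of nonzero coordinates of $\alpha$.

The next lemma rescales the features so that the dot products are not too small on average. Because of it, we need no assumption on the size of the learner's weights. From now on $K=D+1$.

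**Lemma 7.** *Let a hypothesis $h_\rho\in H_\Phi$ be given for each selector $\rho$. There are real unit vectors $u(\rho)$ and $v(\xi)$, of a common dimension at most $K$, such that $h_\rho(x(\xi))\,u(\rho)\cdot v(\xi)>0$ for all $\rho,\xi$, and $\mathbf E_\xi(u(\rho)\cdot v(\xi))^2\ge1/K$ for all $\rho$.*

**Proof.** If there are fewer than $K$ tables, let the $v(\xi)$ be the standard basis vectors, and let $u(\rho)$ be the normalized vector of values $h_\rho(x(\xi))$.

Otherwise, represent $h_\rho$ by $(w_\rho,\theta_\rho)$ and lower $\theta_\rho$ slightly. The vectors $(w_\rho,-\theta_\rho)$ and $(\Phi(x(\xi)),1)$ then have nonzero dot products of the required signs. Perturb the latter vectors, keeping all signs, so that any $K$ of them are independent. Multiply them by the matrix $Q$ of Forster's theorem, multiply the former by $(Q^{-1})^{\mathrm T}$, and normalize all the vectors. □

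Such dot products correlate only weakly with characters that involve many coordinates of $z$. This is a vector form of the spectral bound in [23].

**Lemma 8.** *Let $B(\rho,\xi)=\sum_lu_l(\rho)v_l(\xi)$, where $u$ and $v$ take complex vector values. For every $j$,*

$$\sum_{|\alpha|=j}\bigl|\mathbf E[B\chi_\alpha(z)]\bigr|\le n^{-j/2}\bigl(\mathbf E\|u\|^2\;\mathbf E\|v\|^2\bigr)^{1/2}.$$

**Proof.** Put $U(\sigma,\alpha)=\mathbf E_b[u(\sigma,b)\chi_\alpha(-b)]$ and $W(\sigma,\alpha)=\mathbf E_\xi[v(\xi)\chi_\alpha(\xi_\sigma)]$. Then

$$\bigl|\mathbf E[B\chi_\alpha(z)]\bigr|\le\mathbf E_\sigma\bigl[\|U(\sigma,\alpha)\|\,\|W(\sigma,\alpha)\|\bigr].$$

Parseval's identity gives $\mathbf E_\sigma\sum_\alpha\|U(\sigma,\alpha)\|^2=\mathbf E\|u\|^2$.

The character $\xi\mapsto\chi_\alpha(\xi_\sigma)$ determines, and is determined by, $\alpha$ and the restriction of $\sigma$ to the support of $\alpha$. When $|\alpha|=j$, each such restriction has probability $n^{-j}$. Hence, by Parseval's identity again,

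$$\mathbf E_\sigma\sum_{|\alpha|=j}\|W(\sigma,\alpha)\|^2\le n^{-j}\,\mathbf E\|v\|^2.$$

The Cauchy–Schwarz inequality completes the proof. □

We now move continuously from the uniform distribution to one under which nearly all the selected concepts agree. Near the end of this path the dot products of a consensus must be tiny. Extrapolating back to the start will contradict Lemma 7.

**Definition 9.** Assume $0<\varepsilon<1/2$ and $\gamma_d(f)\le\varepsilon/32$. Assume also that for each $\rho$ we are given a set $V_\rho\subseteq[m]$ of size at least $m_0\ge1$ and an $\varepsilon$-consensus $h_\rho\in H_\Phi$ of $(c_{\rho,i})_{i\in V_\rho}$.

Define a distribution $\nu_y$ on $\mathbb Z_q^k$ as follows. Draw a bit vector from the distribution $\mu_y$ of Lemma 5. Replace each bit 1 by $0\in\mathbb Z_q$, and each bit 0 by an independent uniform nonzero element.

For $y=\pm1$ and $0\le\tau\le1$, let $\mathbf E_{y,\tau}$ denote expectation in the following experiment.

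(i) Choose $\rho$ uniformly.

(ii) Choose the blocks $z_i$ independently. For $i\in V_\rho$, draw $z_i$ from $\nu_y$ with probability $\tau$ and uniformly otherwise. For $i\notin V_\rho$, draw $z_i$ uniformly.

(iii) Choose $\xi$ uniformly subject to $z(\rho,\xi)=z$.

Note that $\mathbf E_{y,0}=\mathbf E$. Let $\ell(\alpha)\le|\alpha|$ be the number of nonzero blocks of $\alpha$. The density of the experiment with respect to the uniform distribution is

$$\sum_\alpha\tau^{\ell(\alpha)}g_{y,\alpha}(\rho)\chi_\alpha(z).$$

Here $g_{y,\alpha}(\rho)=\prod_i\mathbf E_{\nu_y}\overline{\chi_{\alpha_i}}$ if all nonzero blocks of $\alpha$ have their indices in $V_\rho$, and $g_{y,\alpha}(\rho)=0$ otherwise. Thus, for any function $B(\rho,\xi)$,

$$\mathbf E_{y,\tau}B=\sum_\alpha\tau^{\ell(\alpha)}\,\mathbf E[g_{y,\alpha}B\chi_\alpha(z)].\tag{6}$$

Clearly $|g_{y,\alpha}|\le1$. Moreover, $g_{1,\alpha}=g_{-1,\alpha}$ whenever $|\alpha|\le d$. This follows from Lemma 5, because the conditional expectation of $\chi_{\alpha_i}$ given the bit vector depends on at most $d$ bits. We write

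$$S_j(B)=\max_{y=\pm1}\sum_{|\alpha|=j}\bigl|\mathbf E[g_{y,\alpha}B\chi_\alpha(z)]\bigr|.$$

The next two lemmas hold under the assumptions of Definition 9.

**Lemma 10.** *Let $A$ satisfy $0<h_\rho(x(\xi))A(\rho,\xi)\le\Lambda$ for all $\rho,\xi$. For $y=\pm1$ and $1-\varepsilon/16\le\tau\le1$,*

$$\mathbf E_{y,\tau}|A|\le2\sum_{j>d}S_j(A)+4\Lambda\,2^{-\varepsilon m_0}.$$

**Proof.** Fix $\rho$. The events $\tilde f(z_i)\ne y$, for $i\in V_\rho$, are independent. Each has probability at most $2\gamma_d(f)+1-\tau\le\varepsilon/8$. With $t=\lceil\varepsilon|V_\rho|\rceil$, the probability that more than $\varepsilon|V_\rho|$ of them occur is at most

$$\binom{|V_\rho|}{t}(\varepsilon/8)^t\le(e/8)^t\le2^{-\varepsilon m_0}.\tag{7}$$

Outside this event, (5) and the consensus property give $yA=|A|$. Therefore

$$\mathbf E_{y,\tau}|A|\le y\,\mathbf E_{y,\tau}A+2\Lambda\,2^{-\varepsilon m_0}.$$

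Add these inequalities for $y=1$ and $y=-1$. In the expansion (6) of $\mathbf E_{1,\tau}A-\mathbf E_{-1,\tau}A$, the terms with $|\alpha|\le d$ cancel. The remaining terms contribute at most $2\sum_{j>d}S_j(A)$. □

**Lemma 11.** *For every real function $B(\rho,\xi)$ and every integer $r\ge1$,*

$$|\mathbf EB|\le(96/\varepsilon)^r\max_{1-\varepsilon/16\le\tau\le1}|\mathbf E_{1,\tau}B|+\sum_{j>r}2^jS_j(B).$$

**Proof.** Let $G(\tau)=\mathbf E_{1,\tau}B$ and $\beta=\varepsilon/16$. Interpolate the real polynomial $G$ at the points $1-\beta l/r$ for $l=0,\dots,r$. At $\tau=0$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{l=0}^r\frac{(r/\beta)^r}{l!\,(r-l)!}=\frac{(2r/\beta)^r}{r!}\le(2e/\beta)^r\le(96/\varepsilon)^r.$$

The interpolation error at 0 is at most $\max_{[0,1]}|G^{(r+1)}|/(r+1)!$. By (6), this is at most

$$\sum_\alpha\binom{\ell(\alpha)}{r+1}\bigl|\mathbf E[g_{1,\alpha}B\chi_\alpha(z)]\bigr|\le\sum_{j>r}2^jS_j(B).$$

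Since $G(0)=\mathbf EB$, the lemma follows. □

For the first lower bound we extrapolate the squares of the dot products.

**Theorem 12.** *Let $f$ be a nonconstant function of $k<N$ variables. Let $s\ge4$ be an integer, and put*

$$r=\left\lceil\frac{4\log(2D+2)}{s}\right\rceil,\qquad d=\left\lceil\frac{4r\log N}{s}\right\rceil.$$

*The mistake bound $M$ on $C_N(f)$ of any linear algorithm over any $D$ features satisfies*

$$M>\min\left\{\frac1{96\,\gamma_d(f)},\ \frac{N}{6\cdot2^s\,s\,k\,d}\right\}.$$

**Proof.** Suppose not. By (2), $M\ge1$. Put

$$\varepsilon=\frac1{3M},\qquad q=2,\qquad n=2^s,\qquad m=m_0=3Msd.$$

Then $kmnq\le N$, $\gamma_d(f)\le\varepsilon/32$ and $2^{-\varepsilon m_0}=n^{-d}$. By Lemma 4(a), the assumptions of Definition 9 hold with $V_\rho=[m]$ for all $\rho$. In particular, $g_{y,\alpha}$ does not depend on $\rho$.

Let $A=u\cdot v$ be as in Lemma 7. Then $A^2=(u\otimes u)\cdot(v\otimes v)$ is also a dot product of unit vectors. By Lemma 8, both $S_j(A)$ and $S_j(A^2)$ are at most $n^{-j/2}$. Since $n\ge16$, Lemma 10 gives, for $1-\varepsilon/16\le\tau\le1$,

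$$\mathbf E_{1,\tau}A^2\le\mathbf E_{1,\tau}|A|\le\tfrac23n^{-d/2}+4n^{-d}<2n^{-d/2}\le2N^{-2r}.$$

We also have

$$\sum_{j>r}2^jS_j(A^2)\le(2/\sqrt n)^r\le n^{-r/4}.$$

On the other hand, $\mathbf EA^2\ge1/K\ge2n^{-r/4}$ by the choice of $r$. Lemma 11 with $B=A^2$ now yields

$$n^{-r/4}<2(288M)^rN^{-2r},$$

and hence $N^2<576Mn^{1/4}$. But $N\ge kmnq\ge24Mn$, so $N^2\ge576M^2n^2$. This is a contradiction. □

When $s$ is a constant fraction of $\log N$, the degree in Theorem 12 is $O(1+\log D/\log N)$. To obtain the exact degree we make three changes. A large $q$ makes the concepts nearly unanimous already at $\tau=0$, so that squaring is unnecessary. Hypercontractivity reduces the cost of the dimension to $\sqrt K$. Finally, Lemma 4(b) supplies a factor $\log N$.

**Theorem 13.** *Fix an integer $d\ge1$ and $0<\delta<1$, and let $\kappa=\delta/(25(d+1))$. Let $N$ be sufficiently large in terms of $d$ and $\delta$, and let $f$ be a nonconstant function of $k\le N^\kappa$ variables. The mistake bound $M$ on $C_N(f)$ of any linear algorithm over any $D\le N^{d+1-\delta}$ features satisfies*

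$$M\ge\frac\kappa{64}\,\min\left\{\frac1{\gamma_d(f)},\,N^\kappa\right\}\ln N.$$

**Proof.** If $\gamma_d(f)>1/128$, the claim follows from (2). Otherwise put $T=\lceil N^\kappa\rceil$ and $\varepsilon=\max\{32\gamma_d(f),1/T\}\le1/4$. Suppose the claim fails. Then $M\le(\ln T)/(2\varepsilon)$, so $(1-\varepsilon)^M\ge e^{-2\varepsilon M}\ge1/T$. Choose

$$m=T^3,\qquad m_0=T^2,\qquad q=8T^2,\qquad n=\lfloor N/(8T^6)\rfloor.$$

Then $kmnq\le N$ and $2^{-\varepsilon m_0}\le2^{-T}$. By Lemma 4(b), the assumptions of Definition 9 hold.

Take $u$ and $v$ from Lemma 7, and define

$$A(\rho,\xi)=A_\rho(\xi)=\frac{u(\rho)\cdot v(\xi)}{\mathbf E_{\xi'}|u(\rho)\cdot v(\xi')|}.$$

The denominator is at least $\mathbf E_{\xi'}(u(\rho)\cdot v(\xi'))^2\ge1/K$. Thus $\|A_\rho\|_1=1$ and $\|A_\rho\|_\infty\le K$.

We first show that $|\mathbf EA|$ is close to 1. A uniform block has a zero coordinate with probability at most $k/q\le\varepsilon/8$. If it has none, its value under $\tilde f$ is $y_0=f(0,\dots,0)$. As in (7), under the uniform distribution we have $y_0A=|A|$ except with probability at most $2^{-T}$. Therefore

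$$|\mathbf EA|\ge1-2K\,2^{-T}.\tag{8}$$

We next bound $S_j(A)$. Let $A_\rho^{(j)}$ be the orthogonal projection of $A_\rho$ onto the span of the characters that involve exactly $j$ entries of the table. It is a real function. Put $p=2+\log K$ and $p'=p/(p-1)$. The bounds on $A_\rho$ give $\|A_\rho\|_{p'}\le K^{1/p}\le2$. By Hölder's inequality and (4),

$$\|A_\rho^{(j)}\|_2^2=\mathbf E_\xi\bigl[A_\rho A_\rho^{(j)}\bigr]\le2\|A_\rho^{(j)}\|_p\le2(pq)^{j/2}\|A_\rho^{(j)}\|_2.$$

Hence $\|A_\rho^{(j)}\|_2\le2(pq)^{j/2}$.

As $\rho$ varies, the functions $A_\rho$ span a space of dimension at most $K$, and so do the functions $A_\rho^{(j)}$. Expanding in an orthonormal basis of the latter space gives

$$A_\rho^{(j)}(\xi)=u'(\rho)\cdot v'(\xi),\qquad\|u'(\rho)\|\le2(pq)^{j/2},\qquad\mathbf E\|v'\|^2\le K.$$

Let $|\alpha|=j$. For fixed $\rho$, the function $\chi_\alpha(z)$ is a multiple of a character involving exactly $j$ entries of $\xi$. So we may replace $A_\rho$ by $A_\rho^{(j)}$ in $\mathbf E[g_{y,\alpha}A\chi_\alpha(z)]$. Lemma 8, applied to the vectors $g_{y,\alpha}u'$ and $v'$, bounds the absolute value of this expectation by $2\sqrt K(pq/n)^{j/2}$. There are at most $(kmq)^j$ such $\alpha$. Thus

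$$S_j(A)\le2\sqrt K\,\eta^j,\qquad\text{where }\eta=kmq\sqrt{pq/n}.$$

For large $N$ we have $p\le T$, so $\eta=O(T^{10.5}N^{-1/2})$ and $2\eta\le T^{11}N^{-1/2}\le1/2$. Since $K\le2N^{d+1-\delta}$,

$$R:=\sum_{j>d}2^jS_j(A)\le4\sqrt K\,\bigl(T^{11}N^{-1/2}\bigr)^{d+1}\le6\,T^{11(d+1)}N^{-\delta/2}.$$

Lemma 10, and Lemma 11 with $B=A$ and $r=d$, now give

$$|\mathbf EA|\le(96T)^d\bigl(R+4K\,2^{-T}\bigr)+R.$$

Here $T^dR=O(N^{12\delta/25-\delta/2})$, and $K2^{-T}$ decreases faster than any power of $N$. So the right side tends to 0, uniformly in $f$ and $\Phi$. This contradicts (8). □

Theorem 13 and Proposition 2(a) prove (1). The exponent $d+1$ in Theorem 13 cannot be increased. For example, the parity of $d+1$ variables has $\gamma_d=0$, yet it can be learned with $O(\log N)$ mistakes over the $O(N^{d+1})$ features of $\Phi_{d+1}$.

## 4. Winnow versus other linear algorithms

Read in the opposite direction, the lower bounds extract a margin from any successful linear algorithm. Winnow can then use that margin without knowing anything about the algorithm or its features.

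Let $\mathcal F$ be any family of nonconstant Boolean functions. Let $\mathcal F_{k,N}$ be the union of the classes $C_N(f)$ over the $k$-variable functions $f\in\mathcal F$.

**Corollary 14.** *Let $d$, $\delta$, $\kappa$, $N$ and $k$ be as in Theorem 13. Suppose some linear algorithm over at most $N^{d+1-\delta}$ features has mistake bound $M\le N^\kappa$ on $\mathcal F_{k,N}$. Then Winnow over $\Phi_d$ can be tuned to have mistake bound $O(k^dM^2/\log N)$ on $\mathcal F_{k,N}$. The constant depends only on $d$ and $\delta$.*

**Proof.** For large $N$ we have $M<(\kappa/64)N^\kappa\ln N$. Theorem 13 therefore gives $\gamma_d(f)\ge\kappa\ln N/(64M)$ for each of the functions $f$. Apply Proposition 2(b). □

The next theorem starts from a much weaker assumption, namely a mistake bound that is only slightly sublinear in $N$.

**Theorem 15.** *For every family $\mathcal F$, the following are equivalent.*

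*(i) There are constants $a,\delta>0$ such that, for all $k<N$, some linear algorithm over at most $N^a$ features has mistake bound at most $(2k)^aN^{1-\delta}$ on $\mathcal F_{k,N}$.*

*(ii) There are constants $d$ and $a'$ such that $\gamma_d(f)\ge(2k)^{-a'}$ for all $k$ and all $k$-variable $f\in\mathcal F$.*

*(iii) There are constants $d$ and $a''$ such that, for all $k<N$, Winnow over $\Phi_d$ can be tuned to have mistake bound at most $(2k)^{a''}\log N$ on $\mathcal F_{k,N}$.*

**Proof.** Proposition 2(b) shows that (ii) implies (iii), and clearly (iii) implies (i).

Assume (i). Put $t=\lceil4/\delta\rceil$ and $d_0=4t\lceil4at+2\rceil$. We may assume $\delta\le1$, so $t\ge4$. Given a $k$-variable $f\in\mathcal F$, let $s\ge4$ be the least integer with $2^{2s}\ge6kd_0(2k)^a$, and put $N=2^{ts}$. Then $N>k$, and $N$ is bounded by a fixed polynomial in $k$.

Apply Theorem 12 to the algorithm given by (i). Since $\log(2D+2)\le ats+2$, the degree $d$ in that theorem is at most $d_0$. The mistake bound satisfies

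$$M\le(2k)^aN\,2^{-4s}\le\frac{N}{6\cdot2^{2s}kd_0}\le\frac N{6\cdot2^sskd}.$$

Hence $M>1/(96\gamma_d(f))$. It follows that $\gamma_{d_0}(f)\ge\gamma_d(f)>1/(96N)$, which proves (ii). □

## 5. Decision lists and sparse linear classifiers

A *decision list* of length $k$ has the form "if $L_1$ then $y_1$, else if $L_2$ then $y_2$, …, else $y_{k+1}$", where $L_1,\dots,L_k$ are literals. It is a linear classifier with at most $k$ nonzero weights.

There are at most $2(4N+1)^k$ lists of length at most $k$, so the Halving algorithm [15] learns them with $O(k\log N)$ mistakes. The classical algorithm described in [4] makes $O(kN)$ mistakes. Its hypotheses are decision lists, so it is a linear algorithm over the original variables.

We use two known bounds on $E_d$, translated by (3). They hold with an absolute constant $c>0$. Let $\mathrm{OMB}_k$ be the list in which $L_i$ is the $i$th variable and $y_i=(-1)^i$. Beigel's theorem [3], in the form stated in [24, Section 1.1], gives

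$$\gamma_d(\mathrm{OMB}_k)\le2^{1-ck/d^2}\qquad\text{for all }k,d\ge1.\tag{9}$$

Sherstov [24, Theorem 1.1] gives nonconstant linear classifiers $\mathrm{HS}_k$ on $k$ variables with

$$\gamma_d(\mathrm{HS}_k)\le2^{1-ck}\qquad\text{for }1\le d\le ck.\tag{10}$$

We first show that the classical algorithm is optimal among linear algorithms up to polylogarithmic factors, even if quasipolynomially many features are allowed.

**Theorem 16.** *There is a constant $c_1$ with the following property. Let $D,N\ge2$ and $c_1\log^2D\,\log^3N\le k\le N$. Every linear algorithm over any $D$ features has mistake bound at least*

$$\frac{kN}{c_1\log^5D\,\log^7N}$$

*on decision lists of length at most $k$ over $N$ variables.*

**Proof.** Let $N'=\lceil N/2\rceil$. Let $d=O(\log D\log N)$ be the degree in Theorem 12 for $N'$ variables and $s=4$. Put $k_0=\lceil d^2(1+\log N)/c\rceil$, so that $\gamma_d(\mathrm{OMB}_{k_0})\le1/N$ by (9). If $c_1$ is large enough, then $k\ge2k_0+2$ and so $k_0<N'$. By Theorem 12, any linear algorithm over $D$ features can be forced to make more than $N/(768k_0d)$ mistakes on $C_{N'}(\mathrm{OMB}_{k_0})$.

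The teacher repeats this in $t=\lfloor k/(2k_0+2)\rfloor\ge k/(8k_0)$ stages, building the target as it goes. It reserves one *guard* variable for each stage. At any stage, at most $k/2\le N/2$ variables are guards or occur in rules from earlier stages.

In stage $i$ the teacher picks $N'$ of the other variables to be free. It sets the $i$th guard to 1 and all remaining variables to 0. On this subcube the learner, continuing from its current state, is a linear algorithm over $D$ features. The teacher forces more than $N/(768k_0d)$ mistakes, consistently with a copy of $\mathrm{OMB}_{k_0}$ on free variables. It appends the $k_0$ rules of that copy to the target. It then appends a rule that tests the $i$th guard and outputs the default value of the copy.

An instance from stage $i$ satisfies no rule from an earlier stage, and the rules from stage $i$ decide it correctly. So the final list, with any default value, is consistent with all trials. Its length is $t(k_0+1)\le k$. The total number of mistakes is at least $kN/(6144k_0^2d)$, and $k_0^2d=O(\log^5D\,\log^7N)$. □

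We can also determine how many features are needed to bring the number of mistakes down.

**Theorem 17.** *Let $N$ be sufficiently large and $k\le N^{1/8}$. Suppose a linear algorithm over $D\ge N$ features has mistake bound $M\le N^{1/4}$ on a class $C$.*

*(a) If $C$ contains all decision lists of length $k$, then $D\ge N^{\Omega(\sqrt{k/\log(2M)})}$.*

*(b) If $C$ contains all linear classifiers with at most $k$ nonzero weights, and $M\le2^{ck}/192$, then $D\ge N^{\Omega(k)}$.*

**Proof.** Apply Theorem 12 with $s=\lfloor(\log N)/4\rfloor$, so that $d=O(\log D/\log N)$. If $d\ge k$, both conclusions hold. Otherwise the second term of the minimum is at least $\sqrt N/(6\log N)\ge M$. Hence $\gamma_d(f)>1/(96M)$ for $f=\mathrm{OMB}_k$ in case (a), and for $f=\mathrm{HS}_k$ in case (b). In case (a), (9) gives $d^2>ck/\log(192M)$. In case (b), (10) gives $d>ck$. □

Both parts are nearly tight. For (b), every function of $k$ variables has $\gamma_k=1$, and there are $2^{O(k^2)}$ linear classifiers on $k$ variables. Proposition 2(a) thus gives $O(k^2+k\log N)$ mistakes over $N^{O(k)}$ features.

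For (a), a quantum algorithm can find the first satisfied rule of a list with $O(\sqrt k)$ queries and error at most $1/6$ [8]. The acceptance probability of a quantum algorithm is a polynomial whose degree is at most twice the number of queries [2]. So every list of length at most $k$ has $\gamma_d\ge1/3$ for some $d=O(\sqrt k)$. Proposition 2(a) then gives $O(k\log N)$ mistakes over $N^{O(\sqrt k)}$ features.

Klivans and Servedio [14] learn decision lists with $2^{\tilde O(k^{1/3})}\log N$ mistakes over $N^{\tilde O(k^{1/3})}$ features. Part (a) shows that no linear algorithm, over any features, can lower the exponent $1/3$ in both bounds.

## 6. Discussion and open problems

When few variables are relevant, the power of linear algorithms is governed by the margins of low-degree polynomials. The reason is that a good learner must represent the consensus of many possible targets. For decision lists this requires vastly more dimensions than representing any one target.

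The results depend on the order of moves adopted in [13], in which the teacher sees the hypothesis before choosing the instance. They apply equally to equivalence queries. They also apply to randomized learners whose hypotheses are visible, since the teacher's strategy works against every sequence of hypotheses from $H_\Phi$. They do not apply if a random hypothesis is kept hidden, because predicting with a uniformly random consistent concept gives at most $\ln|C|$ expected mistakes. Nor do they bound PAC sample sizes, or the running time of learners with nonlinear hypotheses. In particular, they answer Blum's question only for linear algorithms over an explicit set of features. Algorithms that simulate exponentially many features are not covered.

The two sides of (1) differ by a factor $O(k)$. The lower bound is tight for disjunctions with $d=1$, and it would be good to identify the exact parameter for every $f$. Our upper bounds also leave a computational question. The averaging algorithm has mistake bound proportional to $1/\gamma$ but enumerates the concept class, while Winnow is efficient and pays $1/\gamma^2$.

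Finally, our proofs use the freedom to substitute any input variable for each argument of $f$. One can instead take an arbitrary concept class and let each instance consist of many candidate inputs, of which the target reads only one. We do not know whether linear algorithms that ignore the irrelevant inputs cheaply must rely on a large margin in that setting too.
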